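# Accelerating Split Federated Learning under Dual-Paced Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

In split federated learning (SFL), two servers average the two halves of a model, each at its own pace. We ask whether momentum acceleration survives this arrangement, and answer the question for heterogeneous quadratic losses with condition number $\kappa$. With one pace, Nesterov's method with local momentum buffers forgets its initialization in $\Theta(\sqrt\kappa)$ iterations. With two paces and arbitrary clock offsets, its best worst-case time is exactly $\Theta(\kappa^{5/9})$. If buffers are reset at aggregation, averaging the server-side model twice as often can turn convergence into divergence. We then show that one extra local buffer per pace restores the optimal $\sqrt\kappa$ rate for every schedule, with no additional communication. The resulting bound covers gradient noise and data heterogeneity, and its learning rate condition does not involve the aggregation periods.

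## 1 Introduction

### 1.1 Motivation

SFL [1] cuts a model into a client-side half and a server-side half. In SFL-V1, a fed server averages the first half every $\tau$ iterations, and a main server averages the second every $\tilde\tau$ iterations. Han et al. [2] singled out this *dual-paced aggregation* as the feature that separates SFL-V1 from federated learning (FL), and analyzed it with SGD as the local optimizer.

SGD needs order $\kappa$ iterations. This is costly in SFL, where every iteration sends activations and gradients across the cut. Momentum is the usual remedy, but here the optimizer is repeatedly interrupted: half of its parameters are overwritten while the other half keeps moving. **Does the second pace cost anything in acceleration, and can the cost be removed?**

### 1.2 Related Work

**Convergence of SFL.** The strongly convex bound in [2] is $O(1/T)$ after $T$ rounds. Dachille et al. [3] study the role of the cut layer. SMoFi [4] synchronizes server-side momentum and also proves an $O(1/T)$ bound. None of these rates is accelerated.

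**Momentum with local updates.** Yu et al. [5] average the buffers together with the model. DES-LOC [6] gives parameters and buffers different periods, and MT-DAO [7] allows several buffers. The analyses in [6, 7] cover non-convex losses, but they keep the effective step size at $O(1/S)$, where $S$ is the smoothness constant. Acceleration is known for identically distributed clients [8, 9]. With one pace, it can also be obtained by server momentum on a surrogate loss [10]; see [11] for a stability theory of server momentum. We know of no accelerated guarantee when two parts of a model are averaged on different clocks and the clients' Hessians differ.

**Borrowed ideas.** Several buffers were proposed as a damping device in AggMo [12], and [7] argues that their memory should suit the communication interval. Dissipativity analyses of momentum appear in [13, 14]. Lemma A.2 adapts the classical equipartition argument for damped waves. Our lower bound is inspired by the physical principle that phase-shifted modulations break reciprocity [15].

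### 1.3 Challenges and Contributions

**Challenges.** Aggregation does not commute with the clients' Hessians, so the dynamics cannot be diagonalized. It can also increase the clients' losses, which defeats the usual Lyapunov functions for momentum. Moreover, the two halves may never be in consensus at the same time.

**Contributions.**

- We give an energy identity that aggregation leaves intact (Proposition 3.3).
- We prove an accelerated rate for every dual-paced schedule, using three buffers (Theorem 3.5).
- We determine the exact exponent of Nesterov's method for one and for two paces (Theorems 3.6 and 3.7), and show that resetting its buffer is unsafe (Proposition 3.8).

The table lists worst-case relaxation times, defined in Sec. 2.3.

| Local optimizer | One pace | Two paces |
|---|---|---|
| Nesterov, buffer reset | finite | can be infinite |
| Nesterov, buffer kept | $\Theta(\sqrt\kappa)$ | $\Theta(\kappa^{5/9})$ |
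| Three buffers, kept | $\Theta(\sqrt\kappa)$ | $\Theta(\sqrt\kappa)$ |

Sec. 2 sets up the problem, Sec. 3 states the results, and Sec. 4 discusses their limits. All proofs are in the appendix.

## 2 Problem Formulation

### 2.1 Model

There are $N$ clients with weights $a_n>0$ summing to one. The objective is $f=\sum_n a_nF_n$ over models $[x_c;x_s]\in\mathbb R^d$, and its minimizer is $x^*$.

Each client has its own copy of both halves. We stack these copies into a vector $x=(x_n)_n$ with inner product $\sum_na_n\langle x_n,x_n'\rangle$ and norm $|\cdot|$. The global model is $\bar x=\sum_na_nx_n$. For a half $b\in\{c,s\}$, let $Q_bx$ be the deviation of that half from its weighted average, with zeros in the other half. Then $Q_c$ and $Q_s$ are orthogonal projections with orthogonal ranges.

### 2.2 Algorithm Description

Half $b$ is averaged at the times $\mathcal K_b=\{k:k\equiv o_b \pmod{\tau_b}\}$. The schedule of [2] is the *aligned* case $o_c=o_s=0$, with $(\tau_c,\tau_s)=(\tau,\tilde\tau)$. We also allow offsets, which are used deliberately in streaming synchronization [16]. A schedule is *single-paced* if $\mathcal K_c=\mathcal K_s$.

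All copies start at $x^0$, with $J\le3$ zero buffers. Iteration $k$ has two stages.

**Stage 1: training.** With stacked stochastic gradients $g_k$,
$$v_{j,k}=\beta_jv_{j,k-1}+g_k,\qquad \tilde x_{k+1}=x_k-\eta\Big(g_k+\frac1J\sum_{j=1}^J\beta_jv_{j,k}\Big).$$

**Stage 2: aggregation.**
$$x_{k+1}=P_{k+1}\tilde x_{k+1},\qquad P_k=I-\sum_{b:\,k\in\mathcal K_b}Q_b.$$

The case $J=1$ is Nesterov's method. Unless stated otherwise, buffers are never communicated or reset.

### 2.3 Relaxation Time

For quadratic losses, the noiseless iteration is affine and periodic. Let $\varrho$ be the spectral radius of its linear part over one common period, raised to the power one over that period. The *relaxation time* is $t_{\rm rel}=1/(1-\varrho)$, or $\infty$ if $\varrho\ge1$.

When $t_{\rm rel}$ is finite, all noiseless runs approach one periodic orbit at this rate. That orbit is $x^*$ if the clients share a minimizer.

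## 3 Convergence Analysis

Throughout, $c>0$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute. They do not depend on $N$, $d$, the weights, the cut or the schedule.

### 3.1 Assumptions

**Assumption 3.1** (*Quadratic losses*). Each $F_n$ is quadratic with Hessian $\mu I\preceq H_n\preceq SI$. We write $\kappa=S/\mu$.

**Assumption 3.2** (*Gradient noise*). Given the past, the clients' gradient errors are independent and centered. Each covariance has trace at most $\sigma^2$ and operator norm at most $\sigma_{\rm op}^2$.

The Hessians and minimizers may differ arbitrarily across clients. Define
$$\epsilon_*^2=\sum_na_n|\nabla F_n(x^*)|^2,\qquad \bar\sigma^2=\min\{\sigma^2,\ d\sigma_{\rm op}^2\max_na_n\},\qquad I^{\rm err}=|x^0-x^*|^2.$$

### 3.2 Energy Identity

Let $A=\eta\,\mathrm{diag}(H_n)$, $M=I-A$, $h=\eta\mu$ and $\gamma_j=1-\beta_j$. Write $|x|_A^2=\langle x,Ax\rangle$ and $\Delta x_k=x_k-x_{k-1}$.

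Let $x$ be the difference of two noiseless runs, and let $y_j$ be $\eta A^{-1}$ times the difference of their $j$-th buffers. With $\bar y=J^{-1}\sum_jy_j$ and $w_k=x_k-\tilde x_k$, the algorithm becomes
$$y_{j,k}=\beta_jy_{j,k-1}+x_k,\qquad M\Delta x_k+A\bar y_k=w_k\qquad(k\ge1).\tag{1}$$
Aggregation imposes, for $k\ge1$,
$$w=w^c+w^s,\qquad w^b_k:=Q_bw_k=0\ \ (k\notin\mathcal K_b),\qquad Q_bx_k=0\ \ (k\in\mathcal K_b).\tag{2}$$
A *free solution* satisfies (1) and (2), from any initial state. Define
$$E_k=|x_k|_M^2+\frac1J\sum_j\beta_j^2|y_{j,k}|_A^2,\qquad D_k=|\Delta x_k|_M^2+|x_k|_A^2+\frac1J\sum_j(1-\beta_j^2)|y_{j,k}|_A^2.$$

**Proposition 3.3** (Energy identity). *Let $0\prec A\preceq I/2$. Every solution of (1) satisfies*
$$E_k-E_{k-1}+D_k=2\langle x_k,w_k\rangle,\qquad |w_k-w_{k+1}|^2\lesssim D_k+D_{k+1}.\tag{3}$$
*For a free solution, $\langle x_k,w_k\rangle=0$. Hence $E_k$ is non-increasing and $|x_k|^2\le E_{k-1}$.*

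So the method is stable for all momentum parameters in $[0,1)$ and all schedules. The next result is our main technical tool.

**Proposition 3.4** (Energy decay). *Let $\eta\le1/(2S)$, all $\beta_j\in[1/4,1)$, $\gamma=\gamma_1=\min_j\gamma_j$ and $\Lambda\ge1$. Suppose that each half $b$ satisfies at least one of*

1. $\min\{\tau_b,1/(\gamma\tau_b)\}\le\Lambda$;
2. $\gamma_j=\max\{\gamma,1/(\tau_b+1)\}$ *for some $j$.*

*Put $R=\sqrt\Lambda/\gamma+\gamma/h$. Then every free solution obeys*
$$E_k\lesssim e^{-ck/R}E_0,\qquad \sum_{k\ge0}|Q_bx_k|^2\lesssim\tau_b(\Lambda+\gamma^2/h)E_0.$$

### 3.3 Results with Three Buffers

**Theorem 3.5** (Three buffers: any schedule). *Let Assumptions 3.1 and 3.2 hold, with $\eta\le1/(2S)$. Choose*
$$\gamma=\sqrt{\eta\mu},\quad\beta_1=1-\gamma,\quad\beta_2=\min\Big\{\beta_1,\frac{\tau_c}{\tau_c+1}\Big\},\quad\beta_3=\min\Big\{\beta_1,\frac{\tau_s}{\tau_s+1}\Big\}.$$
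*Then $t_{\rm rel}\lesssim1/\gamma$. With $\tau_{\max}=\max\{\tau_c,\tau_s\}$, for every $K$,*
$$\mathbb E|\bar x_K-x^*|^2\lesssim e^{-c\gamma K}I^{\rm err}+\frac{\gamma}{\mu^2}\Big(\bar\sigma^2+(\tau_{\max}-1)\epsilon_*^2\Big).$$

**Convergence rate.** After tuning $\eta$, squared error $\delta<I^{\rm err}/2$ takes
$$O\Big(\Big(\sqrt\kappa+\frac{\bar\sigma^2+(\tau_{\max}-1)\epsilon_*^2}{\mu^2\delta}\Big)\log\frac{I^{\rm err}}\delta\Big)$$
iterations. The $\sqrt\kappa$ term is optimal for first-order methods in high dimension, even with one client [17]. For isotropic noise and equal weights, $\bar\sigma^2=\sigma^2/N$, which is a linear speedup.

**Comparison with [2].** In terms of $T=K/\tau_{\max}$ rounds, smoothness turns this into
$$\mathbb Ef(\bar x_K)-f(x^*)=\tilde O\Big(SI^{\rm err}e^{-c\tau_{\max}T/\sqrt\kappa}+\frac{S\bar\sigma^2}{\mu^2\tau_{\max}T}+\frac{S\epsilon_*^2}{\mu^2T}\Big).$$
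For equal weights, Theorem 3.6 of [2] has order $\big(\kappa SI^{\rm err}+S(\sigma^2+G^2)/\mu^2\big)/(\kappa+T)$. That theorem allows non-quadratic losses but assumes gradients bounded by $G$. Its initial-error term needs order $\kappa$ rounds to halve, while ours needs order $\sqrt\kappa$ iterations.

### 3.4 Results with One Buffer

Here $J=1$ and Assumption 3.1 holds.

**Theorem 3.6** (One buffer: one pace). *With $\eta=1/(2S)$ and $\beta=1-(2\kappa)^{-1/2}$, every single-paced schedule has $t_{\rm rel}\lesssim\sqrt\kappa$.*

**Theorem 3.7** (One buffer: two paces).

**Upper bound:** *With $\eta=1/(2S)$ and $\beta=1-(2\kappa)^{-4/9}$, every schedule has $E_k\lesssim e^{-ck/\kappa^{5/9}}E_0$ for free solutions. Hence $t_{\rm rel}\lesssim\kappa^{5/9}$.*

**Lower bound:** *Let $\kappa$ be sufficiently large, $\eta\in(0,2/S]$ and $\beta\in[0,1)$. There are two clients in dimension four with a common minimizer, a schedule, and a point $x^0\neq x^*$ such that $t_{\rm rel}\ge c\kappa^{5/9}$ and the noiseless run satisfies*
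$$|\bar x_k-x^*|\ge0.9\,|x^0-x^*|\qquad\text{for all }k\le c\kappa^{5/9}.$$

**Impact of the second pace.** Nesterov's method leaves some directions oscillating with little damping. Two clocks can sample such an oscillation a quarter cycle apart. Their corrections then rotate the error in the flat directions, so that the gradients stored in the buffer largely cancel. With one clock, a time-reversal identity rules this out. In Theorem 3.5, the extra buffers damp the oscillation.

The last result explains why we leave the buffers untouched.

**Proposition 3.8** (Reset and averaged buffers). *Let $\eta=1/(2S)$. There are absolute constants $\beta_0<1$, $\kappa_0$ and $t\in\mathbb N$ with the following property. For all $\beta\in[\beta_0,1)$ and $\kappa\ge\kappa_0$, there are two clients in dimension two with a common minimizer such that:*

1. *If each half's buffer is reset when that half is averaged, the method converges under every single-paced schedule. It diverges under the aligned schedule $(\tau,\tilde\tau)=(2t,t)$.*
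2. *If the buffers are averaged instead, it diverges under the aligned schedule $(t,t)$.*

## 4 Conclusion

A second aggregation pace raises the exponent of Nesterov's method from $1/2$ to $5/9$. One additional local buffer per pace brings it back to $1/2$.

The results have three limitations. First, they concern quadratic losses and full participation. Second, the $5/9$ lower bound uses equal periods with a quarter-period offset. For aligned clocks, all upper bounds apply, but we only place the one-buffer exponent in $[1/2,5/9]$. Third, our heterogeneity term decays as $1/T$, so the $1/T^2$ drift term of unaccelerated FedAvg [18] is better in sufficiently long runs.

# Appendix

Appendix A proves Propositions 3.3 and 3.4. Appendices B, C and D prove Theorems 3.5, 3.6 and 3.7. Appendix E proves Proposition 3.8.

## A Notation and Technical Lemmas

For a sequence, $\|x\|^2=\sum_k|x_k|^2$ and $\|x\|_A^2=\sum_k|x_k|_A^2$. Sums start at $k=0$, or at $k=1$ for differences, and we set $w_0=0$. A set of times is *$\ell$-separated* if distinct elements differ by at least $\ell$.

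### A.1 Proof of Proposition 3.3

Pair the second equation of (1) with $2x_k$ and use
$$2\langle x_k,M\Delta x_k\rangle=|x_k|_M^2-|x_{k-1}|_M^2+|\Delta x_k|_M^2,$$
$$2\langle x_k,Ay_{j,k}\rangle=|x_k|_A^2+|y_{j,k}|_A^2-\beta_j^2|y_{j,k-1}|_A^2.$$
This gives the identity. The inequality follows from
$$w_k-w_{k+1}=M(\Delta x_k-\Delta x_{k+1})-\frac1J\sum_jA(x_{k+1}-\gamma_jy_{j,k})$$
and $\gamma_j^2\le1-\beta_j^2$. For a free solution, (2) gives $\langle x_k,w_k\rangle=0$, so $E_{k-1}=E_k+D_k\ge|x_k|^2$. ∎

### A.2 Two Lemmas

**Lemma A.1** (Exponential averages). *For $\theta\in(0,1]$, let $(G\xi)_k=\theta\sum_{i\ge0}(1-\theta)^i\xi_{k+i}$. Its adjoint $G^*$ is the backward average. Let $\mathcal K$ be $\ell$-separated and $m=\theta+1/\ell$.*

1. *$G$ is an $\ell^2$ contraction and $\sum_{k\in\mathcal K}|(G\xi)_k|^2\le m\|\xi\|^2$. The same holds for $G^*$.*
2. *If $\xi$ is supported on $\mathcal K$, then $\|G\xi\|^2\le m\|\xi\|^2$ and $|(G\xi)_k|^2\le\theta m\|\xi\|^2$.*
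3. *If $\theta=1/(\tau+1)$, then $\xi_k-(G\xi)_k=-\tau(G\Delta\xi)_{k+1}$.*

*Proof.* Since $(1-\theta)^\ell\le1/(1+\theta\ell)$, we have $\theta\sum_i(1-\theta)^{i\ell}\le m$. Part 1 follows from Jensen's inequality. Part 2 follows by duality and by Cauchy–Schwarz. Part 3 rearranges $(G\xi)_k=\theta\xi_k+(1-\theta)(G\xi)_{k+1}$. ∎

**Lemma A.2** (Equipartition). *Let $0\prec A\preceq I/2$, and let $(x,y_j,w)$ be a square-summable solution of (1). If $z$ is square-summable and $z_k=(1-\gamma)z_{k-1}+x_k$ for $k\ge1$, then*
$$\|x\|^2\lesssim|x_0||z_0|+\|\Delta x\|^2+\gamma^2\|z\|^2+\|z\|_A\|\bar y\|_A+\Big|\sum_{k\ge1}\langle z_k,w_k\rangle\Big|.$$

*Proof.* Put $V_k=\langle z_k,Mx_k\rangle$. Pairing (1) with $z_k$ gives
$$\langle x_k,Mx_{k-1}\rangle=V_k-(1-\gamma)V_{k-1}+\langle z_k,A\bar y_k\rangle-\langle z_k,w_k\rangle.$$
The left side is at least $\frac14|x_{k-1}|^2-\frac12|\Delta x_k|^2$. Sum over $k\ge1$. The $V$ terms give $\gamma\sum_{k\ge0}V_k-V_0\le\gamma\|z\|\|x\|+|x_0||z_0|$. Young's inequality absorbs the factor $\|x\|$. ∎

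### A.3 Proof of Proposition 3.4

Normalize $E_0=1$. Proposition 3.3 gives
$$|x_k|\lesssim1,\qquad\|\Delta x\|^2+\|x\|_A^2+\gamma_j\|y_j\|_A^2\lesssim1.\tag{4}$$
All sequences are therefore square-summable. If $\tau_b\ge2$, then $w^b_{k+1}=0$ for $k\in\mathcal K_b$, so (3) gives $\|w^b\|\lesssim1$.

If $\tau_b=1$, then $Q_bx_k=0$ for all $k\ge1$. Every vector paired with $w^b$ below is a linear combination of these $x_k$. Such a half contributes nothing to the pairings, and we omit it from them.

Define
$$X=\|x\|^2+\frac1\gamma+\frac\gamma h,\qquad B_b=\frac{\|Q_bx\|^2}{\min\{\tau_b,1/\gamma\}}.$$

**Step 1: reduction to client disagreement.** Let $z_0=0$ and $z_k=\beta_1z_{k-1}+x_k$. Since $z_k=y_{1,k}-\beta_1^ky_{1,0}$, we have $\|z\|_A^2\lesssim1/\gamma$ and $\|z\|^2\lesssim1/(\gamma h)$.

The sequence $\gamma z$ is a backward average of $(x_k)_{k\ge1}$. Lemma A.1 thus gives $\sum_{k\in\mathcal K_b}|Q_bz_k|^2\le2B_b/\gamma^2$. By Lemma A.2 and Cauchy–Schwarz,
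$$\gamma X\lesssim1+\gamma^2/h+\sqrt{B_c}+\sqrt{B_s}.\tag{5}$$

Steps 2 to 4 prove, for each half $b$, that
$$B_b\lesssim\Gamma:=\Lambda+\gamma X+\sum_{b':\,\tau_{b'}<\tau_b}\sqrt{B_{b'}}.\tag{6}$$
Write $\tau=\tau_b$ and $\theta=1/(\tau+1)$. If $\tau=1$, then $B_b\lesssim1$. If $\theta<\gamma$, then $B_b\lesssim\gamma X$. So assume $\tau\ge2$ and $\theta\ge\gamma$.

**Step 2: the rapidly varying part.** With $G$ as in Lemma A.1, set
$$r=x-Gx,\qquad \upsilon_j=y_j-Gy_j,\qquad \phi=w-Gw,\qquad\zeta=z-Gz.$$
Because $G$ looks forward in time, $(r,\upsilon_j,\phi)$ solves (1), and $\zeta_k=\beta_1\zeta_{k-1}+r_k$. We claim that
$$\|\upsilon_j\|_A^2+\|\zeta\|_A^2\lesssim\Lambda\tau.\tag{7}$$

Let $y$ be $z$ or one of the $y_j$, and let $\gamma'$ be its decay rate. Since $\Delta y_k=x_k-\gamma'y_{k-1}$,
$$\|y-Gy\|_A\le\min\{2\|y\|_A,\ \tau\|\Delta y\|_A\}\lesssim\min\{\gamma'^{-1/2},\tau\}.$$
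This suffices under condition 1, and also whenever $\gamma'\ge\theta$.

In the remaining case, $\gamma'<\theta$ and some buffer $y_*$ has rate $\theta$. The sequence $\Delta(y-y_*)_k=\theta y_{*,k-1}-\gamma'y_{k-1}$ has $\|\cdot\|_A$-norm $O(\sqrt\theta)$. Hence $\|y-Gy\|_A\lesssim\|y_*\|_A+\tau\sqrt\theta\lesssim\sqrt\tau$, which proves (7).

Next, $|\Delta z_k|\lesssim1$, and $\|Q\Delta z\|\le2\|Qx\|$ for $Q\in\{I,Q_c,Q_s\}$. Using Lemma A.1 and $\gamma\tau\le1$, we obtain
$$|\zeta_0|\lesssim\tau,\qquad\gamma^2\|\zeta\|^2\lesssim\tau\gamma X,\qquad|Q\zeta_0|\lesssim\sqrt\tau\|Qx\|,\qquad\|Q\Delta\zeta\|\lesssim\|Qx\|.\tag{8}$$
With $\rho=\|r\|/\sqrt\tau$, we also have $\|\Delta\zeta\|\le\|r\|+\gamma\|\zeta\|\lesssim\sqrt\tau(\rho+\sqrt\Gamma)$.

**Step 3: the total size of $r$.** Fix a half $b'$, possibly $b$ itself. Put $u=Gw^{b'}$ and $m=\theta+1/\tau_{b'}$. Then $\|u\|^2\lesssim m$, $|u_1|^2\lesssim\theta m$ and $Q_{b'}\phi_k=\tau(u_k-u_{k+1})$. Summation by parts gives
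$$\sum_{k\ge1}\langle\zeta_k,Q_{b'}\phi_k\rangle=\tau\langle\zeta_0,u_1\rangle+\tau\sum_{k\ge1}\langle\Delta\zeta_k,u_k\rangle.$$

- If $\tau_{b'}<\tau$, then by (8) this is $O(\tau\sqrt m\|Q_{b'}x\|)=O(\tau\sqrt{B_{b'}})$.
- If $\tau_{b'}\ge\tau$, then $m\lesssim1/\tau$ and it is $O(\tau(\rho+\sqrt\Gamma))$.

Apply Lemma A.2 to $(r,\upsilon_j,\phi)$ and $\zeta$, using (4), (7) and (8). We get $\rho^2\lesssim\Gamma+\rho$, and so $\|r\|^2\lesssim\tau\Gamma$.

**Step 4: the size of $r$ at aggregation times.** Let $\tilde E_k$ be the energy of $(r,\upsilon_j)$. The triangle inequality for $\sqrt E$ gives $\tilde E_k\le4$. Steps 2 and 3 give $\sum_k\tilde E_k\lesssim\tau\Gamma$.

Let $U<\infty$ be the supremum of $\sum_{k\in\mathcal K}\tilde E_k$ over $\tau$-separated sets $\mathcal K$. For $k\ge\tau$, compare $\tilde E_k$ with its average over $(k-\tau,k]$ using (3). These windows are disjoint, and at most one element of $\mathcal K$ is below $\tau$. Therefore
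$$U\lesssim\Gamma+\sum_{k\ge1}|\langle r_k,\phi_k\rangle|.$$
Half $b'$ contributes $\sum_k|\langle r_k,w^{b'}_k-u_k\rangle|$ to the last sum.

- If $\tau_{b'}<\tau$, use $\langle r_k,w_k^{b'}\rangle=-\langle(GQ_{b'}x)_k,w_k^{b'}\rangle$. By Lemma A.1 the contribution is $O(\sqrt m\|Q_{b'}x\|)=O(\sqrt{B_{b'}})$.
- If $\tau_{b'}\ge\tau$, then $\mathcal K_{b'}$ is $\tau$-separated and the contribution is $O(\sqrt U+\rho)$.

Hence $U\lesssim\Gamma$.

The sequence $q=Q_bGx$ satisfies $q_k=-Q_br_k$ at positive times in $\mathcal K_b$, and $|q_{k+1}-q_k|\le|r_k|/\tau$ at all times. Comparing each $q_k$ with its value at the next time in $\mathcal K_b$ gives $\|q\|^2\lesssim\tau U+\|r\|^2$. Since $Q_bx=q+Q_br$, this proves (6).

**Step 5: combining the two halves.** Apply (6) to the half with the smaller period first. This gives $B_c+B_s\lesssim\Lambda+\gamma X$. Substituting into (5) yields $\gamma X\lesssim\sqrt\Lambda+\gamma^2/h$.

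The disagreement bound follows, and so does $\sum_kE_k\lesssim R$. Since $E_k$ is non-increasing, it halves within $O(R)$ iterations. The initial state and the offsets were arbitrary, so we may restart the argument to obtain exponential decay. ∎

## B Proof of Theorem 3.5

Proposition 3.4 applies with $\Lambda=1$ and $R=2/\gamma$. Hence $t_{\rm rel}\lesssim1/\gamma$.

**Representation of the error.** Translate so that $x^*=0$. Write $\eta g_k=Ax_k+e_k$ with $e_k=\eta(g^*+\xi_k)$, where $\xi_k$ is the noise and $g^*=(\nabla F_n(x^*))_n$. Then $|g^*|=\epsilon_*$ and $g^*=(Q_c+Q_s)g^*$.

Extend sequences by zero to negative times. Let $(Y_jx)_k=\sum_{i\le k}\beta_j^{k-i}x_i$ and $\mathcal L=M\Delta+J^{-1}A\sum_jY_j$. The algorithm reads
$$(\mathcal Lx)_k=w_k+\mathbf 1_{k=0}\,x_0-\Big(e+\frac1J\sum_j\beta_jY_je\Big)_{k-1},$$
where $w$ satisfies (2).

Fix a unit vector $u\in\mathbb R^d$. Let $x'$ be the free solution for the reflected schedule $K-\mathcal K_b$, started from $x_0'=y_{j,0}'=(u,\dots,u)$. Then $(\mathcal Lx')_k=w'_k+\mathbf 1_{k=0}\,x_0'$ and $E_0'\le1$.

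The operator $\mathcal L$ is a convolution with self-adjoint coefficients, so
$$\sum_{k=0}^K\langle x'_{K-k},(\mathcal Lx)_k\rangle=\sum_{k=0}^K\langle(\mathcal Lx')_{K-k},x_k\rangle.$$
The terms containing $w$ and $w'$ vanish, by (2) and because $x_0$ and $x_0'$ are in consensus. Thus
$$\langle u,\bar x_K\rangle=\langle x_K',x_0\rangle-\sum_{k<K}\langle p_{K-1-k},e_k\rangle,\qquad p=x'+\frac1J\sum_j\beta_jy_j'.\tag{9}$$

**Mean.** We have $|x'_K|^2\lesssim e^{-c\gamma K}$. Cut time into windows of length $\lceil1/\gamma\rceil$. In each window, apply Cauchy–Schwarz and the disagreement bound of Proposition 3.4, restarted there. Summing the resulting geometric series gives $\sum_k|Q_bx_k'|\lesssim\sqrt{\tau_b/\gamma}$. This sum is zero if $\tau_b=1$.

It follows that $\sum_k|Q_bp_k|\lesssim\gamma^{-3/2}\sqrt{\tau_b-1}$. Take expectations in (9) and maximize over $u$:
$$|\mathbb E\bar x_K|^2\lesssim e^{-c\gamma K}I^{\rm err}+\eta^2\gamma^{-3}(\tau_{\max}-1)\epsilon_*^2.$$

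**Variance.** By (4), $\|p\|^2\lesssim1/(\gamma h)=\gamma^{-3}$. The variance of (9) is at most $\eta^2\sigma_{\rm op}^2(\max_na_n)\|p\|^2$. Summing over an orthonormal basis gives a total variance of $O(\eta^2\gamma^{-3}d\sigma_{\rm op}^2\max_na_n)$.

Alternatively, $\xi_k$ contributes to the run a free solution that starts at time $k+1$ with energy $O(\eta^2|\xi_k|^2/h)$. These contributions are uncorrelated, and their energies decay at rate $c\gamma$. So the total variance is also $O(\eta^2\gamma^{-3}\sigma^2)$.

Finally, $\eta^2\gamma^{-3}=\gamma/\mu^2$. ∎

## C Proof of Theorem 3.6

Here $\gamma=1-\beta=\sqrt h$. Shift time so that aggregation occurs at the multiples of $\tau$. Suppose that $r:=1/\varrho\le1+c_0\gamma$ for a small constant $c_0$. We derive a contradiction. Note that $r\ge1$ by Proposition 3.3.

**Fourier expansion.** A leading complex eigenvector of the period map gives a free solution of the form
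$$x_k=\sum_mu_m^{-k}\hat x_m,\qquad y_k=\sum_mu_m^{-k}\hat y_m,\qquad w_k=\sum_mu_m^{-k}\hat w.$$
Here $m\in\mathbb Z/\tau$ and $u_m=re^{-i\nu_m}$, where $\nu_m\equiv\nu_0+2\pi m/\tau$ is taken in $[-\pi,\pi]$ and $|\nu_0|\le\pi/\tau$. The coefficient $\hat w$ does not depend on $m$, because $w$ is supported on the multiples of $\tau$.

Equations (1) and (2) give
$$\hat x_m=(1-\beta u_m)\hat y_m,\qquad L(u_m)\hat x_m=\hat w,\qquad \hat w^*\sum_m\hat x_m=0,\tag{10}$$
where $L(u)=(1-u)M+A/(1-\beta u)$. Put $X_m=|\hat x_m|^2$ and $W_m=|\hat y_m|_A^2$, normalized so that $\sum_m(X_m+W_m)=1$.

Multiply (3) by $r^{2k}$ and average over a period. The average of $r^{2k}D_k$ is $r^2-1$ times that of $r^{2k}E_k$, so it is $O(c_0\gamma)$. By Parseval's identity,
$$\sum_mW_m\lesssim c_0,\qquad\sum_m|1-u_m|^2X_m\lesssim c_0\gamma,\qquad\tau|\hat w|^2\lesssim c_0\gamma\ \ \text{if }\tau\ge2.\tag{11}$$

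**Harmonics $m\ne0$.** If $|\nu_m|\le\gamma$, then $X_m\lesssim\gamma^2W_m/h=W_m$.

If $|\nu_m|>\gamma$, then $|1-u_m|\asymp|1-\beta u_m|\asymp|\nu_m|$. Pairing $L(u_m)\hat x_m=\hat w$ with $\hat y_m$ gives $X_m\lesssim W_m+|\hat w|^2/\nu_m^2$.

For $m\ne0$, the latter frequencies have modulus at least $\max\{\gamma,\pi/\tau\}$ and spacing $2\pi/\tau$. The sum of their inverse squares is $O(\tau/\gamma)$. By (11), $\sum_{m\ne0}X_m\lesssim c_0$.

**The harmonic $m=0$.** If $\sin\nu_0=0$, then $X_0\lesssim c_0$, by the case $|\nu_0|\le\gamma$ above or by (11).

Otherwise we use time reversal. By (10),
$$0=\sum_m(\hat w^*\hat x_m-\hat x_{-m}^*\hat w)=\sum_m\hat x_{-m}^*\big[L(\bar u_{-m})-L(u_m)\big]\hat x_m.$$
We have
$$L(u')-L(u)=(u-u')\Big[M-\frac{\beta A}{(1-\beta u)(1-\beta u')}\Big],\qquad u_m-\bar u_{-m}=-2ir\sin\nu_0\,e^{-2\pi im/\tau}.$$
Dividing by $-2ir\sin\nu_0$ gives
$$\sum_me^{-2\pi im/\tau}\big(\hat x_{-m}^*M\hat x_m-\beta\,\hat y_{-m}^*A\hat y_m\big)=0.$$
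Therefore $X_0/2\le\sum_mW_m+\sum_{m\ne0}X_m\lesssim c_0$.

Altogether $1\lesssim c_0$, which is false for small $c_0$. ∎

## D Proof of Theorem 3.7

### D.1 Upper Bound

Since $\min\{\tau,1/(\gamma\tau)\}\le\gamma^{-1/2}$, Proposition 3.4 applies with $\Lambda=\gamma^{-1/2}$. For $\gamma=h^{4/9}$, it gives $R=\gamma^{-5/4}+\gamma/h=2h^{-5/9}$. ∎

### D.2 Lower Bound

Let $n$ be the largest even integer with $n^9\le1/h$. Since $h\le2/\kappa$, the integer $n$ is large, $h\asymp n^{-9}$ and $n^5\gtrsim\kappa^{5/9}$. Put $\gamma=1-\beta$. All instances below have $x^*=0$ and $A\preceq I/2$.

**Case 1: $\gamma>n^{-4}$ or $\eta S<50n^{-4}$.** Take all Hessians equal to $\mu I$ and both periods equal to one. Proposition 3.3 gives $|x_k|\le|x_0|$, and hence
$$|x_k-x_0|\le2hk\min\{k,1/\gamma\}\,|x_0|.\tag{12}$$
If $\gamma>n^{-4}$, the factor is at most $2k/n^5$. If $\kappa h=\eta S<50n^{-4}$, then $h\lesssim\kappa^{-9/5}$ and the factor is $O(k^2\kappa^{-9/5})$. Either bound gives the claim about $\bar x_k$.

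**Case 2: $\gamma\le n^{-4}$ and $\eta S\ge50n^{-4}$.** Set
$$\tau=n^2,\quad\omega=\frac{2\pi}\tau,\quad\alpha=n^{-1/2},\quad\delta=n^{-3},\quad\theta=n^{-4},\quad\lambda=\omega^2+\delta\omega,\quad\lambda'=\frac{\omega^2}4.$$

*The instance.* Use coordinates $(p_c,q_c;p_s,q_s)$, equal client weights, and
$$\eta F_1=\frac h2(p_c^2+p_s^2)+\frac\lambda4(q_c+q_s)^2+\frac{\lambda'}4(q_c-q_s)^2.$$
The eigenvalues $h,h,\lambda,\lambda'$ lie in $[\eta\mu,\eta S]$. Let $\mathcal R$ reflect each half in its line $q_b=\alpha p_b$, and put $F_2=F_1\circ\mathcal R$. Average the client side at $k\equiv0$ and the server side at $k\equiv\tau/4\pmod\tau$. Start from $x^0=(1,\alpha;0,0)$.

Client 2's state is always the reflection of client 1's, so we track client 1 only. Averaging half $b$ projects it orthogonally onto the line $q_b=\alpha p_b$.

*Response to periodic corrections.* For $a\in\{h,\lambda,\lambda'\}$ and $-\tau/2<m\le\tau/2$, define
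$$\nu_m=\theta+m\omega,\qquad\ell_a(\nu)=(1-a)(1-e^{-i\nu})+\frac a{1-\beta e^{-i\nu}},\qquad\Gamma_a(j)=\sum_m\frac{e^{im\omega j}}{\ell_a(\nu_m)}.$$
On an eigenline with eigenvalue $a$, equation (1) with $w_k=\tau e^{i\theta k}\mathbf 1_{k\equiv j_0}$ is solved by $e^{i\theta k}\Gamma_a(k-j_0)$. We claim that, uniformly in $j$,
$$\Gamma_h(j)=\frac{1+O(1/n)}{i\theta},\qquad\Gamma_\lambda(j)=-\frac{2\sin\omega j}\delta+O(n^2),\qquad\Gamma_{\lambda'}(j)=O(n^2).\tag{13}$$

For $m\ne0$, we have $|1-e^{-i\nu_m}|\asymp|1-\beta e^{-i\nu_m}|\asymp|m|\omega$. Hence $\ell_a(\nu_m)=1-e^{-i\nu_m}+O(\omega/|m|)$. For bounded $m\ne0$, more precisely,
$$\ell_a(\nu_m)=i\big(m\omega-a/(m\omega)\big)+O(n^{-4}).$$
Thus $|\ell_a(\nu_m)|\gtrsim|m|\omega$, except when $a=\lambda$ and $m=\pm1$. In those two cases $1/\ell_\lambda(\nu_{\pm1})=\pm i/\delta+O(n^2)$, which gives the sine in (13).

For every other $m\ne0$, we have $1/\ell_a(\nu_m)=1/(1-e^{-i\nu_m})+O(\tau/|m|^3)$. These terms contribute $O(\tau)$ in total, because for $0\le j<\tau$,
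$$\sum_{m\ne0}\frac{e^{im\omega j}}{1-e^{-i\nu_m}}=\frac{\tau e^{-i\theta j}}{1-e^{-i\theta\tau}}-\frac1{1-e^{-i\theta}}=O(\tau).$$

For $m=0$, note that $|1-\beta e^{-i\theta}|\asymp n^{-4}$. This gives $\ell_h(\theta)=i\theta(1+O(1/n))$ and $|\ell_\lambda(\theta)|,|\ell_{\lambda'}(\theta)|\gtrsim1$. This proves (13).

*A rotating solution.* Let $\hat w_k$ equal $i\theta\tau e^{i\theta k}(1,-1/\alpha)$ on the client side for $k\in\mathcal K_c$. Let it equal $i$ times the same expression on the server side for $k\in\mathcal K_s$, and zero otherwise. These corrections are orthogonal to the lines $q_b=\alpha p_b$.

By (13) and $\theta=\alpha^2\delta$, the corresponding solution $\hat x$ of (1) has coordinates
$$\hat p_c=e^{i\theta k}+O(1/n),\qquad\hat p_s=ie^{i\theta k}+O(1/n),$$
and, for both halves $b$,
$$\hat q_b=-\frac{i\theta}{2\alpha}e^{i\theta k}\big[\Gamma_\lambda(k)+i\Gamma_\lambda(k-\tau/4)+O(n^2)\big]=\alpha e^{i(\theta+\omega)k}+O(\alpha/n).$$
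Now $e^{i\omega k}=1$ on $\mathcal K_c$ and $e^{i\omega k}=i$ on $\mathcal K_s$. So $\hat x$ almost satisfies the aggregation constraints:
$$|Q_b\hat x_k|\lesssim\alpha/n\qquad(k\in\mathcal K_b).\tag{14}$$

The buffer $\hat y$ is obtained by dividing the $m$-th Fourier coefficient by $1-\beta e^{-i\nu_m}$. Its $p$-coordinates are $O(n^4)$, and its $q$-coordinates are $O(\theta/(\alpha\delta\omega))=O(n^{3/2})$. Hence $|\hat y_0|_A^2\lesssim1/n$.

*Comparison with the true run.* The difference $e=x-\mathrm{Re}\,\hat x$ solves (1) with right side $\phi=w-\mathrm{Re}\,\hat w$. Let $E_k$ and $D_k$ refer to $e$. Then $E_0\lesssim1/n$.

The sequence $\phi$ vanishes outside the aggregation times, and no two of these are adjacent. For $k\in\mathcal K_b$, (3) and (14) give
$$2|\langle e_k,\phi_k\rangle|=2|\langle Q_b\mathrm{Re}\,\hat x_k,\phi_k\rangle|\le\tfrac12(D_k+D_{k+1})+O(n^{-3}).$$
Summing (3) up to any non-aggregation time $k$ yields $E_k+\frac12\sum_{i\le k}D_i\lesssim1/n+k/n^5$. At an aggregation time, use $|e_k|\le|e_{k+1}|+|\Delta e_{k+1}|$. Thus $|e_k|^2\lesssim1/n+k/n^5$ for all $k$.

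The global model associated with $\mathrm{Re}\,\hat x_k$ is within $O(\alpha)$ of the unit vector $(\cos\theta k,0;-\sin\theta k,0)$. Therefore $|\bar x_k|\ge0.9|x^0|$ for $k\le cn^5$.

**Relaxation time.** In either case, let $K$ be the horizon just obtained. Let $K'\asymp K$ be the largest multiple of the period with $8K'\le K$.

The map $\Phi$ over $K'$ iterations acts on an invariant space of states $(x,\beta y)$ of dimension at most eight. It is a contraction in the norm $\sqrt E$, and the run above shows $\|\Phi^8\|\ge1/2$. If $r$ is its spectral radius, the Cayley–Hamilton theorem gives $\|\Phi^8\|\le(1+r)^8-1$. Hence $r\ge1/20$, so $\varrho\ge20^{-1/K'}$ and $t_{\rm rel}\gtrsim\kappa^{5/9}$. ∎

The estimate $|x_k-x_0|\le2hk^2|x_0|$ in (12) holds for every $J\le3$. The same argument therefore gives the $\Omega(\sqrt\kappa)$ entries of the table in Sec. 1.3.

## E Proof of Proposition 3.8

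Let $L=5\pi/2$. For two equally weighted clients $\pm$, let $\eta H_\pm$ have eigenvalue $(L/t)^2$ on $(1,\pm1)$ and eigenvalue $h$ on $(1,\mp1)$. The first coordinate is the client side. The instance is admissible once $t$, and then $\kappa$, is large.

**One pace with reset.** The round map is $\sum_na_n\varphi(\eta H_n)$, where $\varphi(a)$ is the multiplier of $\tau$ Nesterov steps on an eigenline with eigenvalue $a$. Proposition 3.3 gives $\varphi(a)^2\le1-a+\beta^2a<1$. So the round map is a strict contraction.

**Limiting maps.** For the divergence claims, first set $\beta=1$ and $h=0$. On an eigenline with eigenvalue $a$, one step acts on $(x_k,s_k)=(x_k,t\eta v_{k-1})$ by
$$I+\frac1t\begin{pmatrix}0&-1\\t^2a&0\end{pmatrix}+O(t^{-2}).$$
As $t\to\infty$, the $t$-step map tends to $(x,s)\mapsto(x-s,s)$ on the flat line. On the steep line it tends to $(x,s)\mapsto(-s/L,Lx)$.

**Two paces with reset.** Start at $(1,0)$. The two clients remain mirror images in the second coordinate. In the limit, client $+$ evolves as follows.

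1. After $t$ steps, $x=(\frac12,-\frac12)$ and $s=(\frac L2,\frac L2)$.
2. After the server-side aggregation, $x=(\frac12,0)$ and $s=(\frac L2,0)$.
3. After $t$ more steps, $x=-\frac14(1,1)+\frac{1-L}4(1,-1)$.
4. After the full aggregation, $x=(-\frac L4,0)$ and $s=0$.

By the mirror symmetry, $(1,0)$ is an exact eigenvector of the round map for all $t,\beta,h$. Its eigenvalue tends to $-5\pi/8<-1$.

**Averaged buffers.** On each line $(1,\pm1)$, the round map tends to the mean of the two limiting maps. This mean has determinant $(L+2)/4>1$.

Both instabilities are strict. They therefore hold for a fixed large $t$, and by continuity they persist for $(\beta,h)$ near $(1,0)$. ∎
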